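\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\image}{im}
\DeclareMathOperator{\sr}{sr}
\DeclareMathOperator{\real}{Re}

\title{A Maximum Principle Dichotomy for Heterogeneous Target Tracking on Cellular Sheaves with Surjective Restriction Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

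\begin{abstract}
Graph Laplacian controllers obey a maximum principle, which confines a tracking team regardless of network size, link failures, or one-way sensing. Sheaf Laplacian controllers admit heterogeneous agents, and this work determines which kinds of heterogeneity preserve that guarantee. For any finite library of agent and link types with surjective linear restriction maps, exactly one of two cases occurs. In the first, the links decouple into channels compared by isometries, and suitable local gains give the disturbance-free closed loop a maximum principle on every network, under arbitrary directed and switching sensing. In the second, whatever positive definite gains are assigned to the agent types, there are networks whose harmonic extension overshoots the targets by a power of the number of links, networks where switching causes exponential overshoot, and a fixed directed network where the controller is unstable. The libraries that can be repaired by reweighting their sensors are characterized, and nonlinear edge potentials are shown to repair no others. For orthogonal restriction maps and weights with spectrum in $[1,\kappa]$, the sharp overshoot exponent is $(\sqrt{\kappa}-1)^2/(\kappa+1)$. Without surjectivity, boundedness of the overshoot is undecidable.
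\end{abstract}

\section{Introduction}

Much of the theory of multi-agent systems rests on one fact: an agent that averages its neighbors cannot leave their convex hull. This maximum principle keeps followers among their leaders (e.g., \cite{Ji}). It also explains why consensus and containment tolerate directed and switching links (e.g., \cite{Moreau,Cao}). Because it involves no property of the graph, a team can be enlarged or rewired without a new analysis.

Heterogeneous teams require more general couplings, such as matrix weights (e.g., \cite{Trinh}) and cellular sheaves (e.g., \cite{HansenGhrist,HanksCoord}). Hanks et al.~\cite{Source} formulated multi-target tracking as harmonic extension on a cellular sheaf. They proved that a decentralized sheaf Laplacian controller tracks this extension, with bounded error, on a fixed undirected network with trivial relative cohomology, and they left directed topologies open. Fallin et al.~\cite{Fallin} treated undirected switching with a dwell time, for one target whose state always extends to a global section. These results concern a given network. They do not say whether the harmonic extension stays near the targets as the team grows, or which combinations of agents and sensors are safe to interconnect.

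Partial answers point in both directions. A maximum modulus theorem holds for sheaves with orthogonal restriction maps \cite{HansenGhrist}, while directed bearing Laplacians can have unstable eigenvalues \cite{SunZhaoZelazo}. In the continuum, the classical maximum modulus principle holds only for very special elliptic systems (see \cite{KresinMazya}), and solutions of systems with measurable coefficients can be unbounded \cite{DeGiorgi}. The continuum criteria do not cover a finite set of possibly rank-deficient sensors that connect state spaces of different dimensions.

\subsection*{Contributions}
This work fixes a finite \emph{library} of agent types and link types and considers all networks that can be assembled from it. Parallel links are allowed, and a vertex of any type may be a target. The main hypothesis is that the restriction maps are linear and surjective, as in every sensing example of \cite{Source}. The results are as follows:
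\begin{itemize}
\item A dichotomy for surjective libraries (Theorem~\ref{thm:main}). One algebraic property, called diagonality, is equivalent to each of three guarantees: a size-independent bound on the harmonic extension, such a bound under switching for some local gains, and stability for some local gains on every directed network with a unique equilibrium. Without it, these guarantees fail polynomially, exponentially, and by instability, respectively.
\item A characterization of the surjective libraries for which a size-independent bound can be restored by new sensor weights or by nonlinear edge potentials (Theorem~\ref{thm:repair}).
\item The sharp overshoot exponent for orthogonal restriction maps with weights of bounded anisotropy (Theorem~\ref{thm:sharp}).
\item A proof that, for rational data, boundedness of the overshoot is decidable with surjectivity and undecidable without it (Theorem~\ref{thm:undecidable}).
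\end{itemize}

The central step shows that every non-diagonal surjective library can build a finite \emph{amplifier}. Several supporting ideas are adapted from elsewhere. Theorem~\ref{thm:repair} uses the classical construction of addition from three families of parallel lines, which also underlies the hardness of two-commodity Laplacian systems \cite{KyngZhang}, and a decomposition in the style of the representation theory of inverse semigroups (e.g., \cite{Munn,Popov}). Theorem~\ref{thm:sharp} is a graph counterpart of the weighted estimates in \cite{Koshelev} and the example in \cite{DeGiorgi}, and its constant $\gamma$ also occurs as an $L^p$-dissipativity threshold in \cite{CialdeaMazya}. Theorem~\ref{thm:undecidable} builds on the reduction in \cite{BlondelTsitsiklis}.

\section{Preliminaries}

Graphs $G=(V,E)$ are finite and undirected. They may have parallel edges but no self-loops, and their edges are also called links. Vector spaces are real and finite-dimensional. The adjoint of $F$ is $F^\top$, the dual of $X$ is $X^*$, and the spectral radius of $T$ is $\sr(T)$.

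\begin{definition}
A \emph{cellular sheaf} $\FF$ on $G$ consists of inner product spaces $\FF(i)$ and $\FF(e)$, called stalks, for all vertices and edges, and a linear \emph{restriction map} $\FF_{i,e}\colon\FF(i)\to\FF(e)$ for each endpoint $i$ of each edge $e$.
\end{definition}

Let $\bx\in\bigoplus_i\FF(i)$, and set $\|\bx\|_\infty\triangleq\max_i\|x_i\|$. The \emph{residual} of $\bx$ on an edge $e$, oriented from $i$ to $j$, is $(\delta\bx)_e\triangleq\FF_{i,e}x_i-\FF_{j,e}x_j$. The \emph{energy} is $\EE(\bx)\triangleq\|\delta\bx\|^2$, the \emph{sheaf Laplacian} is $L_\FF\triangleq\delta^\top\delta$, and $\bx$ is a \emph{global section} if $\EE(\bx)=0$.

Partition $V=V_q\sqcup V_p$ into agents and targets, and write $\bx=(\bq,\bp)$. A \emph{harmonic extension} of $\bp$ is a minimizer of $\EE(\cdot,\bp)$. Equivalently, it solves
\[
\HH\bq=B\bp,\quad \HH\triangleq L_\FF[V_q,V_q],\quad B\triangleq-L_\FF[V_q,V_p].
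\]
A solution always exists. It is unique exactly when no nonzero global section vanishes on $V_p$, which is the relative cohomology condition of \cite{Source}. In that case $\HH\succ0$, and the network is called \emph{well-posed}.

A family of subspaces generates a lattice under sum and intersection. Two standard facts about this lattice will be used.
\begin{enumerate}
\item[(F1)] If it is not distributive, then it contains distinct subspaces $Z_1,Z_2,Z_3$ whose pairwise intersections coincide and whose pairwise sums coincide \cite{Birkhoff}.
\item[(F2)] For a finite family, it is distributive exactly when there is a basis such that every member is spanned by a subset of that basis \cite[Ch.~1, Prop.~7.1]{PP}.
\end{enumerate}

\section{Problem Formulation}

\subsection{System Dynamics}
As in \cite{Source}, each agent $i\in V_q$ evolves according to
\begin{equation}\label{eq:agent}
\dot q_i=f_i(q_i,t)+g_i(q_i,t)u_i+\omega_i(t),
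\end{equation}
where the drift $f_i$ and the disturbance $\omega_i$ are unknown, and $g_i$ has a known right inverse $g_i^+$. The target trajectory $\bp(t)$ is continuous and uncontrolled. The \emph{nominal} system has $f_i=0$ and $\omega_i=0$ for all agents. Every failure exhibited below already occurs for the nominal system with stationary targets.

\subsection{Communication Topology}

\begin{definition}
A \emph{library} consists of finitely many agent types $s$, each with an inner product space $X_s$, and finitely many link types. A link type has two orientations $a\colon s\to s'$ and $\bar a\colon s'\to s$, where $s=s'$ is allowed. It carries an inner product space $Y_a=Y_{\bar a}$ and linear maps
\[
F_a\colon X_s\to Y_a,\qquad F_{\bar a}\colon X_{s'}\to Y_a.
\]
A \emph{network} over the library is a graph with compatibly typed vertices and links, the sheaf given by these data, and any partition $V=V_q\sqcup V_p$.
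\end{definition}

\begin{assumption}\label{as:visible}
For each type $s$, the sum $A_s\triangleq\sum_aF_a^\top F_a$ over all $a$ starting at $s$ is positive definite.
\end{assumption}

\begin{assumption}\label{as:onto}
Every $F_a$ is surjective.
\end{assumption}

Assumption~\ref{as:visible} is a normalization, since directions seen by no link type can be factored out. Assumption~\ref{as:onto} says that either endpoint of a link can cancel any residual on that link. Both are in force except in Section~\ref{sec:undecidable}.

A \emph{sensing pattern} $\nu$ specifies, for each link, which of its endpoints measure its residual. Directed topologies are patterns in which some links are measured at one end only. Switching is modeled by a piecewise constant $\nu(t)$.

\subsection{Control Objective}
The controller of \cite{Source}, applied to the available measurements, is
\begin{equation}\label{eq:controller}
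u_i=-k_1g_i^+\sum F_a^\top\left(F_aq_i-F_{\bar a}x_j\right).
\end{equation}
Here $k_1>0$, the sum is over the links measured by $i$, the vertex $j$ is the other endpoint, and $a$ is the link type oriented from $i$ to $j$. The nominal closed loop has the form
\begin{equation}\label{eq:loop}
\dot\bq=-k_1\left(\HH_\nu\bq-B_\nu\bp\right),
\end{equation}
with $(\HH_\nu,B_\nu)=(\HH,B)$ when every link is measured at both ends.

The inner products on the $Y_a$ act as sensor weights. Those on the $X_s$, called \emph{vertex inner products}, do not affect the harmonic extension. Changing them multiplies the sum in \eqref{eq:controller} by a positive definite matrix, so they act as local gains. Define the \emph{overshoot}
\[
\Lambda(m)\triangleq\sup\|\HH^{-1}B\bp\|_\infty,
\]
where the supremum is over all well-posed networks with at most $m$ links and all $\|\bp\|_\infty\le1$. For the constant sheaf, $\Lambda(m)=1$.

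\begin{problem}\label{prob}
Determine the libraries for which $\Lambda$ is bounded, those for which \eqref{eq:loop} admits a size-independent bound under switching, and those for which \eqref{eq:loop} is stable on every directed network with invertible $\HH_\nu$.
\end{problem}

\section{Control Design}

The local gains are selected using the following structure.

\begin{definition}\label{def:split}
A \emph{splitting} of a library consists of:
\begin{enumerate}
\item[(a)] A possibly new inner product on each $X_s$, and an orthogonal decomposition of $X_s$ into subspaces $C$, called \emph{channels},
\item[(b)] For each link type $a\colon s\to s'$, a partial matching $C\mapsto C'$ from the channels of $X_s$ to those of $X_{s'}$, with bijective linear isometries $O_{a,C}\colon C'\to C$,
\end{enumerate}
such that $F_ax=F_{\bar a}y$ holds exactly when $x_C=O_{a,C}y_{C'}$ for all matched $C$. A library with a splitting is \emph{split}. It is \emph{diagonal} if some splitting satisfies
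\begin{equation}\label{eq:diagonal}
\|F_ax-F_{\bar a}y\|^2=\sum_{C\text{ matched}}w_{a,C}\|x_C-O_{a,C}y_{C'}\|^2
\end{equation}
for all $a,x,y$, with constants $w_{a,C}>0$.
\end{definition}

\begin{example}\label{ex:uav}
Consider aerial vehicles in $\R^3$ and surface vehicles in $\R^2$. Vehicles of one kind compare positions, and vehicles of different kinds compare horizontal positions. This library is diagonal, with a horizontal channel for both types and an altitude channel for the aerial type.
\end{example}

Given a splitting, let $|\bx|_*\triangleq\max_{i,C}\|x_{i,C}\|$. This norm is equivalent to $\|\bx\|_\infty$, with constants that do not depend on the network. The next lemma is the classical maximum principle argument, applied to channels.

\begin{lemma}\label{lem:max}
Let the library be diagonal, and use the vertex inner products of a splitting that satisfies \eqref{eq:diagonal}. For every network and every $\nu(t)$, solutions of \eqref{eq:loop} satisfy
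\begin{equation}\label{eq:max}
|\bq(t)|_*\le\max\Bigl\{|\bq(0)|_*,\ \sup_{0\le\tau\le t}|\bp(\tau)|_*\Bigr\}.
\end{equation}
On well-posed networks, $|\HH^{-1}B\bp|_*\le|\bp|_*$. Moreover, $-\HH_\nu$ is Hurwitz whenever it is invertible.
\end{lemma}
\begin{proof}
Differentiating \eqref{eq:diagonal} in $x$ shows that \eqref{eq:loop} reads
\[
\dot q_{i,C}=-k_1\sum w_{a,C}\left(q_{i,C}-O_{a,C}x_{j,C'}\right),
\]
summed over the links measured by $i$ that match $C$. If $\|q_{i,C}\|=|\bq|_*\ge|\bp|_*$, then $\langle q_{i,C},\dot q_{i,C}\rangle\le0$. Hence the upper right derivative of $|\bq|_*^2$ is nonpositive whenever $|\bq|_*\ge|\bp|_*$, which gives \eqref{eq:max}. For the second claim, take $\bp$ constant and $\bq(0)=0$, and let $t\to\infty$.

Finally, let $z$ be an eigenvalue of $\HH_\nu$. At a largest channel component of an eigenvector, the eigenvalue equation gives $|z-w|\le w$, where $w\ge0$ is the sum of the weights at that component. Thus $z=0$ or $\real z>0$.
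\end{proof}

\begin{remark}
The last claim carries the tracking guarantee of \cite{Source} to fixed directed networks with invertible $\HH_\nu$. For \eqref{eq:agent} and differentiable $\bp$, the error $\be\triangleq\HH_\nu^{-1}B_\nu\bp-\bq$ satisfies $\dot\be=-k_1\HH_\nu\be+\mathbf r$, where $\mathbf r$ collects drift, disturbances, and target motion. Suppose, as in \cite{Source}, that $\|\mathbf r\|\le\varrho(\|\be\|)$ with $\varrho$ nondecreasing. Take $P\succ0$ with $P\HH_\nu+\HH_\nu^\top P=I$. Then
\[
\tfrac{\mathrm d}{\mathrm dt}\langle\be,P\be\rangle\le-k_1\|\be\|^2+2\|P\|\|\be\|\varrho(\|\be\|),
\]
which yields a semi-global ultimate bound of order $1/k_1$.
\end{remark}

\section{Stability Analysis}

\subsection{Transport Along Walks}

For $\xi\in Y_a$, let $F_a^*\xi\in X_s^*$ be the functional $\langle\xi,F_a\,\cdot\,\rangle$. By Assumption~\ref{as:onto}, $F_a^*$ is injective. On $D_a\triangleq\image F_a^*$, define
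\[
\sigma_a(F_a^*\xi)\triangleq F_{\bar a}^*\xi,\qquad R_a(F_a^*\xi)\triangleq\|\xi\|^2.
\]
Thus $\sigma_a\colon D_a\to D_{\bar a}$ is a linear bijection, and $R_a$ is a positive definite quadratic form.

A \emph{walk} $\alpha=a_1\cdots a_n$ is a sequence of consecutive oriented link types, and its reverse is $\bar\alpha=\bar a_n\cdots\bar a_1$. The empty walk at $s$ has $D=X_s^*$, $\sigma=I$, and $R=0$. For longer walks, set
\begin{equation}\label{eq:recursion}
\begin{gathered}
D_{a\alpha}\triangleq\sigma_a^{-1}(D_{\bar a}\cap D_\alpha),\\
\sigma_{a\alpha}\triangleq\sigma_\alpha\sigma_a,\qquad R_{a\alpha}\triangleq R_a+R_\alpha\circ\sigma_a,
\end{gathered}
\end{equation}
where the last two are defined on $D_{a\alpha}$. Then $\sigma_{\bar\alpha}=\sigma_\alpha^{-1}$ and $R_{\bar\alpha}\circ\sigma_\alpha=R_\alpha$.

\begin{lemma}\label{lem:path}
On the path whose link types spell a nonempty walk $\alpha$, the least energy with end values $x$ and $y$ is
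\[
\max_{\ell\in D_\alpha}\bigl\{2\ell(x)-2(\sigma_\alpha\ell)(y)-R_\alpha(\ell)\bigr\}.
\]
In particular, $x$ and $y$ extend to a global section exactly when $\ell(x)=(\sigma_\alpha\ell)(y)$ for all $\ell\in D_\alpha$. Every $x$ admits such a $y$.
\end{lemma}
\begin{proof}
Let $b\triangleq\delta(x,0,\dots,0,y)$, and let $Z$ be the space of residuals of states that vanish at both ends. The least energy is the squared distance from $b$ to $Z$, which equals $\max_{\xi\perp Z}\{2\langle\xi,b\rangle-\|\xi\|^2\}$. The condition $\xi\perp Z$ means that $F_{\bar a_k}^*\xi_k=F_{a_{k+1}}^*\xi_{k+1}$ for $1\le k<n$. Substituting $\ell=F_{a_1}^*\xi_1$ gives the formula. The last claim follows from Assumption~\ref{as:onto}, one link at a time.
\end{proof}

Consequently, the path $\alpha\bar\alpha$ acts as a single link between two vertices of the same type, with energy $W_\alpha(x-y)$, where
\begin{equation}\label{eq:W}
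W_\alpha(z)\triangleq\max_{\ell\in D_\alpha}\bigl\{2\ell(z)-2R_\alpha(\ell)\bigr\}.
\end{equation}
This quadratic form is positive semi-definite, and its kernel is the annihilator of $D_\alpha$. In particular, $W_a(z)=\frac12\|F_az\|^2$.

\begin{lemma}\label{lem:dual}
Suppose each $X_s^*$ has an inner product and an orthogonal decomposition such that every $D_a$ is a sum of summands, each of which $\sigma_a$ maps isometrically onto a summand. Then the library is split. If, in addition, $R_a(\ell)=\sum_Cr_{a,C}\|\ell_C\|^2$ on each $D_a$, then it is diagonal.
\end{lemma}
\begin{proof}
Identify $X_s$ with $X_s^*$ through the given inner product, and set $C'=\sigma_aC$ and $O_{a,C}=(\sigma_a|_C)^{-1}$. Both claims follow from Lemma~\ref{lem:path} with $\alpha=a$, and $w_{a,C}=1/r_{a,C}$.
\end{proof}

\subsection{Amplifiers}

\begin{definition}
Consider a well-posed network with connected agent subgraph. Select a target (the \emph{input}) and an agent of the same type (the \emph{output}), and hold all other targets at zero. Harmonic extension gives a linear map $T$ from the input state to the output state. The network is an \emph{amplifier} if $\sr(T)>1$.
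\end{definition}

Connectedness costs nothing, since agents outside the component of the output can be deleted. Well-posedness is obtained by \emph{grounding with multiplicity $M$}. First, replace every link by $M$ parallel copies. Then, for each agent and each $a$ starting at its type, add one link of type $a$ to a new target held at zero. This changes $\HH$ to $M\HH+A$, where $A\succ0$ is block diagonal with blocks $A_s$. The new harmonic extension is $(\HH+A/M)^{-1}B\bp$. Since $B\bp\in\image\HH$, it converges as $M\to\infty$ to the original harmonic extension of least $A$-norm, which is linear in $\bp$.

In the next two lemmas, give $X_s$ the auxiliary inner product $\|z\|^2=\sum_aW_a(z)$, summed over all $a$ starting at $s$. Identify $X_s^*$ with $X_s$, and regard each $W_\alpha$ as a symmetric operator. Then $\sum_aW_a=I$.

\begin{lemma}\label{lem:noncommuting}
If $W_\alpha$ and $W_{\alpha'}$ fail to commute for two nonempty walks starting at one type $s$, then an amplifier exists.
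\end{lemma}
\begin{proof}
Consider graphs with states in $X_s$ and edge energies $\langle W(x-y),x-y\rangle$, where $W\in\{I,W_\alpha,W_{\alpha'}\}$. Call such a graph a \emph{divider} if it has two inputs and a separate output, and every non-input vertex is joined to an input by a path of edges of weight $I$. Its harmonic extension is unique and commutes with translations. Thus inputs $x_0,x_1$ produce the output $x_0+T(x_1-x_0)$ for some operator $T$. Let $\mathcal T$ be the closure of the set of these operators. Dividers with three vertices show that $\mathcal T$ contains $0$, $I$, and each $(I+W)^{-1}W$.

\emph{Step 1: Composition.} If $T,T',T''\in\mathcal T$, then
\begin{equation}\label{eq:compose}
(I-T)T'+TT''\in\mathcal T.
\end{equation}
By continuity, it suffices to consider operators of dividers. Place the dividers for $T'$ and $T''$ on common inputs and repeat each of their edges $M$ times. Use their outputs as the inputs of the divider for $T$. Divide by $M$ the harmonic equations at the non-input vertices of the first two dividers. As $M\to\infty$, the equations converge to an invertible block triangular system whose output operator is the one in \eqref{eq:compose}.

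\emph{Step 2: Projections.} Let $T=(I+W)^{-1}W$. For $b_k\in\{0,1\}$, define the Bernstein polynomial
\[
\mathcal B(b_0,\dots,b_n)\triangleq\sum_{k=0}^nb_k\tbinom nkT^k(I-T)^{n-k}.
\]
It equals $(I-T)\mathcal B(b_0,\dots,b_{n-1})+T\mathcal B(b_1,\dots,b_n)$, so it lies in $\mathcal T$ by induction. Let $\theta\in(0,1)$ not be an eigenvalue of $T$, and set $b_k=1$ exactly when $k>\theta n$. By the law of large numbers, these operators converge to the spectral projection of $T$ for the eigenvalues above $\theta$. The operator $W$ is a linear combination of such projections and $I$. Hence $\mathcal T$ contains two orthogonal projections $P,Q$ that do not commute.

\emph{Step 3: Expansion.} The set $\mathcal S\triangleq\{2T-I:T\in\mathcal T\}$ contains $\pm I$. By \eqref{eq:compose}, it is closed under
\begin{equation}\label{eq:composeS}
(S,S',S'')\mapsto\tfrac12(S'+S'')+\tfrac12S(S''-S').
\end{equation}
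Taking $(S',S'')=(I,-I)$ gives closure under negation, and then taking $S'=-S''$ gives closure under products. Thus $U\triangleq(2P-I)(2Q-I)\in\mathcal S$. This operator is orthogonal but not symmetric, so it has a non-real eigenvalue $e^{\ii\psi}$. Applying \eqref{eq:composeS} to $(U,U,I)$ gives $S\triangleq\frac12(I+2U-U^2)\in\mathcal S$. It has the eigenvalue $e^{\ii\psi}(1-\ii\sin\psi)$, whose modulus exceeds $1$. For large $n$, the operator $\frac12(I+S^n)\in\mathcal T$ therefore has spectral radius above $1$. By continuity, so does the operator $T_0$ of some divider.

Replace the edges of this divider by paths $\alpha\bar\alpha$, paths $\alpha'\bar\alpha'$, and, for weight $I$, all paths $a\bar a$ in parallel. Hold $x_0$ at zero. Every harmonic extension of the resulting network has output $T_0x_1$. Grounding with large multiplicity gives an amplifier.
\end{proof}

\begin{lemma}\label{lem:commuting}
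Suppose that, for each type, the $W_\alpha$ of all nonempty walks starting at that type commute. Then the library is diagonal or an amplifier exists.
\end{lemma}
\begin{proof}
Decompose each $X_s$ into the joint eigenspaces $C$ of these operators, and let $w_\alpha(C)$ be the eigenvalue of $W_\alpha$ on $C$. By \eqref{eq:W}, $D_\alpha$ is the sum of the $C$ with $w_\alpha(C)>0$, and
\begin{equation}\label{eq:Rdiag}
R_\alpha(\ell)=\sum_{C\subseteq D_\alpha}\frac{\|\ell_C\|^2}{2w_\alpha(C)}.
\end{equation}

It is first shown that, for $a\colon s\to s'$, the map $\sigma_a$ takes each $C\subseteq D_a$ onto a joint eigenspace. Equip $D_a$ and $D_{\bar a}$ with the inner products $R_a$ and $R_{\bar a}$, so that $\sigma_a$ is an isometry. Let $\alpha$ be a nonempty walk starting at $s'$. By \eqref{eq:recursion}, $\sigma_a$ carries the form $R_{a\alpha}$ on $D_{a\alpha}$ to the form $R_{\bar a}+R_\alpha$ on $D_{\bar a}\cap D_\alpha$. Represent each form by an operator on its domain, invert that operator, and extend by zero on the orthogonal complement. This yields operators $J_\alpha$ on $D_a$ and $J'_\alpha$ on $D_{\bar a}$ with $\sigma_aJ_\alpha=J'_\alpha\sigma_a$. By \eqref{eq:Rdiag}, they act on $C\subseteq D_a$ and $C'\subseteq D_{\bar a}$ as the scalars
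\[
\frac{w_{a\alpha}(C)}{w_a(C)}\qquad\text{and}\qquad\frac{w_\alpha(C')}{w_\alpha(C')+w_{\bar a}(C')}.
\]
The second scalars determine all ratios $w_\alpha(C')/w_{\bar a}(C')$. Since $\sum_bw_b(C')=1$, where $b$ ranges over the oriented link types starting at $s'$, they determine all $w_\alpha(C')$ and hence $C'$. Therefore $\sigma_aC$ lies in a single $C'$. The same argument for $\bar a$ gives $\sigma_aC=C'$. By \eqref{eq:Rdiag} and $R_{\bar a}\circ\sigma_a=R_a$, the map $\sigma_a|_C$ multiplies all norms by a common factor.

Suppose that the product of these factors is $1$ along every closed walk $\alpha$ with $C\subseteq D_\alpha$ and $\sigma_\alpha C=C$. Then the norms on the joint eigenspaces can be rescaled so that every $\sigma_a|_C$ is an isometry. By \eqref{eq:Rdiag} and Lemma~\ref{lem:dual}, the library is diagonal.

Otherwise, after reversing the walk if necessary, some such product is less than $1$. Take the path spelling $\alpha$, with its first vertex as the input and only target, and its last vertex as the output. By Lemma~\ref{lem:path}, its harmonic extensions are global sections. Ground it with multiplicity $M$, and let $T$ be the limit of the input-output maps. Then $\ell(x)=(\sigma_\alpha\ell)(Tx)$ for all $x$ and all $\ell\in C$. Hence $T^\top$ acts on $C$ as $\sigma_\alpha^{-1}$, and $\sr(T)>1$. A large $M$ gives an amplifier.
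\end{proof}

\subsection{The Dichotomy}

The following theorem solves Problem~\ref{prob} for surjective libraries.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:visible} and \ref{as:onto} hold. If the library is diagonal, then $\Lambda$ is bounded, and there are vertex inner products for which \eqref{eq:max} holds and $-\HH_\nu$ is Hurwitz whenever it is invertible.

If the library is not diagonal, then for every choice of vertex inner products there is a $c>0$ such that the following hold.
\begin{enumerate}
\item[(a)] $\Lambda(m)\ge m^c$ for all large $m$.
\item[(b)] For all large $m$ and all $k_1>0$, there are a well-posed network with at most $m$ links, stationary targets with $\|\bp\|_\infty\le1$, and a periodic switching of bidirectional links, such that the solution of \eqref{eq:loop} with $\bq(0)=0$ reaches $\|\bq(t)\|_\infty\ge e^{cm}$.
\item[(c)] There is a well-posed network with a fixed directed pattern $\nu$, strongly connected on the agents, such that $\HH_\nu$ is invertible and \eqref{eq:loop} is exponentially unstable for every $k_1>0$.
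\end{enumerate}
\end{theorem}
\begin{proof}
The diagonal case is Lemma~\ref{lem:max}. Otherwise, Lemmas~\ref{lem:noncommuting} and \ref{lem:commuting} provide an amplifier, with operator $T$ on some $X_s$. Being an amplifier does not depend on the vertex inner products.

Form a chain of $n$ copies by identifying the input of copy $l+1$ with the output of copy $l$. The chain is well-posed, since a global section that vanishes on the targets vanishes on each copy in turn. Multiply the energy of copy $l$ by $M^{-l}$, where $M$ is an integer. In the harmonic extension for this weighted energy, let $x_0$ be the first input and $x_l$ the output of copy $l$.

Normalize the weight of copy $l$ to $1$. Minimizing over all later copies adds to its energy a positive semi-definite form in $x_l$. Setting the later agents to zero shows that this form is at most $c_1\|x_l\|^2/M$. Hence, for large $M$,
\[
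x_l=T_lx_{l-1},\qquad\|T_l-T\|\le c_2/M,
\]
where $c_1,c_2$ do not depend on $l$, $n$, or $M$.

Write $X_s=X^+\oplus X^-$, where these $T$-invariant subspaces correspond to the eigenvalues of largest modulus and to the rest. Choose norms with $\|Tx\|\ge r_+\|x\|$ on $X^+$ and $\|Tx\|\le r_-\|x\|$ on $X^-$, where $r_+>\max\{1,r_-\}$. Use their maximum on $X_s$. Choose $\varepsilon>0$ with $r\triangleq r_+-\varepsilon>\max\{1,r_-+\varepsilon\}$, and fix $M$ so that $\|T_l-T\|\le\varepsilon$ in this norm. If $\|x^-\|\le\|x^+\|$, then
\[
\|(T_lx)^+\|\ge r\|x^+\|\ge\|(T_lx)^-\|.
\]
By induction, for a suitable unit vector $x_0\in X^+$,
\begin{equation}\label{eq:growth}
\|x_n\|\ge c_3r^n
\end{equation}
in the original norm, with $c_3>0$ independent of $n$.

(a) Realize the weights, up to a common factor, by repeating each link of copy $l$ exactly $M^{n-l}$ times. This uses $O(M^n)$ links, so \eqref{eq:growth} gives the claim for any $c<\log r/\log M$.

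(b) Use the chain without repetition, which has $O(n)$ links. Activate the links of copy $l$ during a fraction $M^{-l}$ of each period. As the period tends to zero, the solution converges, uniformly on bounded intervals, to that of the averaged linear system. The averaged system is a gradient flow of the weighted energy, so it converges to the weighted harmonic extension. Choosing first a large $t$ and then a small period gives $\|\bq(t)\|_\infty\ge c_3r^n/2$.

(c) Let $\HH_0$ be the agent matrix of the amplifier, $B_0$ the block of its matrix $B$ belonging to the input, and $\Pi$ the map that selects the output. The function $T(z)\triangleq\Pi(zI+\HH_0)^{-1}B_0$ is analytic for $\real z\ge0$. It satisfies $T(0)=T$ and tends to $0$ at infinity. Thus, for some real $z_0>0$, $T(z_0)$ has an eigenvalue $\zeta_0$ of modulus $1$. The function $z\mapsto\det(\zeta_0I-T(z))$ vanishes at $z_0$ but not identically. By Rouch\'e's theorem, for a root of unity $\zeta$ close enough to $\zeta_0$, there are $z$ with $\real z>0$ and a complex $v\ne0$ with $T(z)v=\zeta v$.

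Choose $n\ge2$ with $\zeta^n=1$, and close the unweighted chain into a ring. Let each agent measure only its links in the copy in which it is an agent. This pattern is strongly connected on the agents, because each copy is connected and $T\ne0$. With all targets at zero, the states
\[
\bq^{(l)}(t)=e^{k_1zt}\zeta^{l-1}(zI+\HH_0)^{-1}B_0v
\]
of the copies solve \eqref{eq:loop}. Hence $-z$ is an eigenvalue of $\HH_\nu$. Finally, ground the ring with multiplicity $M'$, and let the agents measure the new links. The matrix becomes $M'\HH_\nu+A$. For all large $M'$ it retains an eigenvalue with negative real part. It is invertible for all but finitely many $M'$, since $A$ is invertible.
\end{proof}

\begin{remark}
Parts (a) and (b) also hold for simple graphs, with a smaller $c$. Let $L$ be the largest number of parallel links. Replace each vertex $i$ by copies $(i,l)$, $l\in\mathbb Z/L$. Replace the $k$th link between $i$ and $j$ by the links from $(i,l)$ to $(j,l+k)$. Harmonic extensions and trajectories lift to this simple graph, and it is well-posed because every agent is grounded. In (a), $L\le m$, and in (b), $L$ is bounded.
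\end{remark}

\subsection{Redesign of the Sensor Weights}

Restriction maps describe what is measured, whereas the edge inner products can be changed by the designer. More generally, squared residuals can be replaced by nonlinear edge potentials (e.g., \cite{HanksCoord}). Here, an \emph{edge potential} is a continuous function $Y_a\to\R_{\ge0}$ that vanishes exactly at zero, with one potential for each link type in a fixed orientation.

\begin{theorem}\label{thm:repair}
Under Assumptions~\ref{as:visible} and \ref{as:onto}, the following are equivalent.
\begin{enumerate}
\item[(a)] The library is split.
\item[(b)] Some inner products on the $Y_a$ make it diagonal.
\item[(c)] There are edge potentials and a constant $\bar c$ such that, on every well-posed network with $\|\bp\|_\infty\le1$, the total potential of the residuals has a minimizer with $\|\bq\|_\infty\le\bar c$.
\item[(d)] There is a constant $\bar c$ such that, on every network, each $\bp$ with $\|\bp\|_\infty\le1$ that extends to a global section extends to one with $\|\bq\|_\infty\le\bar c$.
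\item[(e)] The $D_\alpha$ generate a distributive lattice at each type, and $\sup_\alpha\|\sigma_\alpha\|<\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a)$\Rightarrow$(b). The form $\sum_C\|x_C-O_{a,C}y_{C'}\|^2$ has the same kernel as the surjection $(x,y)\mapsto F_ax-F_{\bar a}y$. It therefore defines an inner product on $Y_a$.

(b)$\Rightarrow$(c). Use the squared norms and Lemma~\ref{lem:max}.

(c)$\Rightarrow$(d). Ground the network with multiplicity $M$, and take a minimizer $\bq_M$ with $\|\bq_M\|_\infty\le\bar c$. Comparison with the given global section shows that the potential of $(\bq_M,\bp)$ on the original network is $O(1/M)$. Any limit point is a global section with the required bound.

(d)$\Rightarrow$(e). Apply (d) to the path spelling $\alpha$, with its first vertex as the only target. Lemma~\ref{lem:path} gives $\|\ell\|\le\bar c\|\sigma_\alpha\ell\|$ on $D_\alpha$. Applying this to reversed walks bounds all $\|\sigma_\alpha\|$.

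Let $Z$ belong to the lattice generated by the subspaces $\ker W_\alpha\subseteq X_s$. There is a network with two terminals of type $s$ whose values $x,y$ extend to a global section exactly when $x-y\in Z$. Indeed, the paths $\alpha\bar\alpha$ give the generators, series connection gives sums, and parallel connection gives intersections.

Suppose this lattice is not distributive. Take $Z_1,Z_2,Z_3$ from (F1), with common intersection $Z_0$. Their sum modulo $Z_0$ has coordinates in which
\[
Z_1=\{(\xi,0)\},\quad Z_2=\{(0,\xi)\},\quad Z_3=\{(\xi,-\xi)\}.
\]
Using a target at zero, impose on vertices $x,y,z,x'$ the relations
\begin{equation}\label{eq:lever}
\begin{aligned}
y&\in Z_2,&y-x&\in Z_3,\\
z-x&\in Z_2,&z-y&\in Z_1,\\
x'&\in Z_1,&x'-z&\in Z_3.
\end{aligned}
\end{equation}
If $x=(\xi,0)$ modulo $Z_0$, these hold exactly when $y=(0,\xi)$, $z=(\xi,\xi)$, and $x'=(2\xi,0)$ modulo $Z_0$. Repeating this doubling, starting from a unit target in $Z_1\setminus Z_0$, contradicts (d). Hence the kernels generate a distributive lattice, and so do their annihilators $D_\alpha$.

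(e)$\Rightarrow$(a). Let $\mathcal D_s$ be the set of all $D_\alpha$ for walks starting at $s$, including $X_s^*$. By (F2), every finite subset has at most $2^{\dim X_s}$ members. Thus $\mathcal D_s$ is finite and has an adapted basis. It is closed under intersection, since $D_{\alpha\bar\alpha\alpha'}=D_\alpha\cap D_{\alpha'}$.

For $D\in\mathcal D_s$, let $D^-$ be the sum of the members strictly contained in $D$, and let $C_D$ be any complement of $D^-$ in $D$. Then
\begin{equation}\label{eq:munn}
D=\bigoplus_{D'\in\mathcal D_s,\ D'\subseteq D}C_{D'}.
\end{equation}
The summands span $D$ by induction on dimension. The sum is direct because $\dim C_{D'}$ counts the adapted basis vectors for which $D'$ is the smallest member containing them.

It remains to choose the complements compatibly. If $D=D_{\alpha'}\subseteq D_\alpha$, then $\sigma_\alpha D=D_{\bar\alpha\alpha'}$. Thus $\sigma_\alpha$ matches the members contained in $D$ with those contained in $\sigma_\alpha D$, and it maps $D^-$ onto $(\sigma_\alpha D)^-$. Call $D$ and $\sigma_\alpha D$ equivalent, and select one $D$ in each class. The restrictions $\sigma_\alpha|_D$ that map $D$ onto itself form a group. This group is bounded by (e), so it preserves an inner product on $D$. Let $C_D$ be the orthogonal complement of $D^-$ for that inner product.

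Transport $C_D$ and its inner product to every equivalent member. By invariance, the result does not depend on the walk used. Declare distinct summands in $X_s^*$ orthogonal. By \eqref{eq:munn}, Lemma~\ref{lem:dual} applies.
\end{proof}

\begin{remark}
Condition (d) mentions no controller, although it ranges over networks that need not be well-posed. For a library that is not split, any tracking rule that achieves zero residuals whenever possible, even a centralized one, has unbounded overshoot over those networks.
\end{remark}

\subsection{The Sharp Exponent}

The next result shows that the power law in Theorem~\ref{thm:main}(a) cannot be improved in general. For $\kappa\ge1$, define
\[
\gamma(\kappa)\triangleq\frac12-\frac{\sqrt\kappa}{1+\kappa}=\frac{(\sqrt\kappa-1)^2}{2(1+\kappa)}.
\]

\begin{theorem}\label{thm:sharp}
Consider a well-posed sheaf with stalks $\R^d$, restriction maps given by orthogonal matrices, and edge inner products given by matrices $I\preceq Q_e\preceq\kappa I$. Let $\|\bp\|_\infty\le1$, and let $n_p$ be the number of agent-target links. If agent $o$ is at graph distance $n_o<\infty$ from the targets, then the harmonic extension satisfies
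\begin{equation}\label{eq:sharp}
\|q_o\|\le\sqrt2\,\bigl(1+(1+\kappa)n_on_p\bigr)^{\gamma(\kappa)}.
\end{equation}
Hence the overshoot with $m$ links is $O(m^{2\gamma(\kappa)})$. For every $\kappa>1$, every $\varepsilon>0$, and all large $m$, some such sheaf with $d=2$, identity restriction maps, and at most $m$ links has overshoot at least $m^{2\gamma(\kappa)-\varepsilon}$.
\end{theorem}
\begin{proof}
All norms in this proof are Euclidean. Components without targets have zero harmonic extension. Restrict to the component of $o$, and delete links between targets. Comparison with $\bq=0$ gives $\EE(\bx)\le\kappa n_p$.

\emph{Upper bound.} Set
\[
\beta\triangleq\frac{2\sqrt\kappa}{1+\kappa},\quad c\triangleq\frac{\kappa}{1+\kappa},\quad\tau\triangleq\frac1{(1+\kappa)n_p}.
\]
Let $L_G$ be the unweighted graph Laplacian. Let the scalar function $h$ equal $\tau$ on the targets, with $(L_Gh)_o=1$ and $(L_Gh)_i=0$ at all other agents. Then $h\ge\tau$. Also, $h_o-\tau$ is the effective resistance from $o$ to the targets, so $h_o\le\tau+n_o$. On the targets, the values of $-L_Gh$ are nonnegative and sum to $1$.

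For $I\preceq Q\preceq\kappa I$ and all $\xi,\zeta\in\R^d$,
\begin{equation}\label{eq:pointwise}
\langle Q\xi,\xi+\beta\zeta\rangle\ge c\bigl(2\langle\xi,\zeta\rangle-(1-\beta)\|\zeta\|^2\bigr).
\end{equation}
To see this, diagonalize $Q$. For an eigenvalue $w$, the difference of the two sides is a binary quadratic form with leading coefficient $w>0$ and discriminant
\[
(\beta w-2c)^2-4wc(1-\beta)=\beta^2(w-1)(w-\kappa)\le0.
\]

Identify each link $e$ with $[0,1]$. Interpolate $h$ linearly, and let $y$ interpolate the two endpoint states after restriction to the edge stalk. Substituting $\xi=y'$ and $\zeta=(h'/h)y$ in \eqref{eq:pointwise} and multiplying by $h^\beta$ yields
\[
\langle Q_ey',(h^\beta y)'\rangle\ge c\,h'\bigl(h^{\beta-1}\|y\|^2\bigr)'.
\]
Integrate this inequality, noting that $y'$ and $h'$ are constant, and sum over the links. The left side becomes $\tau^\beta\EE(\bx)$, because $\bx$ is harmonic and $(h^\beta-\tau^\beta)\bx$ vanishes on the targets. The right side becomes $c\sum_i(L_Gh)_ih_i^{\beta-1}\|x_i\|^2$. Therefore
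\[
c\,h_o^{\beta-1}\|q_o\|^2\le\tau^\beta\kappa n_p+c\tau^{\beta-1}=2c\tau^{\beta-1}.
\]
Since $1-\beta=2\gamma(\kappa)$, this proves \eqref{eq:sharp}.

\emph{Lower bound.} Identify $\R^2$ with $\mathbb C$. Fix $1<\kappa'<\kappa$, and define $\phi\in(0,\pi/2)$ by $\cos\phi=2\sqrt{\kappa'}/(1+\kappa')$. The matrix $\operatorname{diag}(1,\kappa')$ multiplies the vector $(\sqrt{\kappa'},1)$ by $\sqrt{\kappa'}e^{\ii\phi}$. By rotation and reflection, any given nonzero vector is multiplied by $\sqrt{\kappa'}e^{\pm\ii\phi}$, with either prescribed sign, by some symmetric matrix with eigenvalues $1,\kappa'$.

Let $b\triangleq\tan(\phi/2)$, and define
\[
\begin{aligned}
\Phi(\theta)&\triangleq\real\bigl[e^{\ii\phi}(e^{(b+\ii)\theta}-1)\bigr]\\
&=-b\theta-\tfrac12(1+b^2)\theta^2+O(\theta^3).
\end{aligned}
\]
Fix $\theta=\pi/J$ for a large integer $J$, and set $\rho\triangleq e^{b\theta}$ and $\lambda\triangleq-\Phi(\theta)/\Phi(-\theta)$. Then $\Phi(-\theta)>0$, $\lambda>1$, and
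\begin{equation}\label{eq:limit}
\frac{\log\rho}{\log\lambda}\to\frac{b^2}{1+b^2}=\gamma(\kappa')\quad\text{as }J\to\infty.
\end{equation}

For $0\le l\le n$, let level $l$ have $J$ vertices with states $\rho^le^{\ii\theta(2j+l)}$, $0\le j<J$. Level $0$ consists of the targets. Join each vertex $x$ of level $l<n$ to the two vertices $x\rho e^{\pm\ii\theta}$. Give each such link the weight $w_lQ$, where $w_l\triangleq\lambda^{n/2-l}$ and $Q$ multiplies the difference of the endpoint states by $\sqrt{\kappa'}e^{\pm\ii\phi}$, with the same sign. At a vertex $x$ of level $0<l<n$, the weighted differences to the neighbors sum to
\[
2\sqrt{\kappa'}\bigl(w_l\Phi(\theta)+w_{l-1}\Phi(-\theta)\bigr)x=0.
\]
Join consecutive vertices of level $n$ by links of weight $w_nI$, where $w_n\triangleq\sqrt{\kappa'}w_{n-1}\Phi(-\theta)/(1-\cos2\theta)$. The sum then vanishes on level $n$ as well. Thus these states are the harmonic extension, and the overshoot is $\rho^n$.

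It remains to bring the weights into the permitted range. Fix an integer $k$ with $1+1/k\le\kappa/\kappa'$. Replace a link of weight $wQ$ by $k'$ parallel paths of length $k''$, whose links have weight $(wk''/k')Q$. Take $(k',k'')=(\lfloor wk\rfloor,k)$ if $w\ge1$, and $(k',k'')=(k,\lceil k/w\rceil)$ otherwise. The effective weight is unchanged, and $1\le wk''/k'\le\kappa/\kappa'$. The replacement uses $O(\max\{w,1/w\})$ links, so the total is $O(\lambda^{n/2})$. The claim follows from \eqref{eq:limit} by taking $\kappa'$ close to $\kappa$ and $J$ large.
\end{proof}

\subsection{The Role of Surjectivity}\label{sec:undecidable}

\begin{theorem}\label{thm:undecidable}
Consider libraries that satisfy Assumption~\ref{as:visible} and whose maps and inner products are given by rational matrices. Boundedness of $\Lambda$ is decidable under Assumption~\ref{as:onto}. Without Assumption~\ref{as:onto}, it is undecidable, even with one agent type.
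\end{theorem}
\begin{proof}
There are finitely many choices of channel dimensions and matchings. For each choice, the existence of coordinates, isometries, and weights that satisfy \eqref{eq:diagonal} is a first-order statement over the reals. The first claim follows from Theorem~\ref{thm:main} and the decidability of such statements \cite{Tarski}.

The following problem is undecidable (see \cite{Paz,BlondelTsitsiklis}). The data are rational column-stochastic $d\times d$ matrices $P_1,\dots,P_r$, a rational probability vector $v$, a vector $b\in\{0,1\}^d$, and a rational $\theta\in(0,1)$. The question is whether $b^\top Pv>\theta$ for some product $P$ of these matrices. Empty products are allowed throughout.

Set $P_0\triangleq vb^\top/\theta$ and $\mu\triangleq2d^2/\theta^2$. Use one agent type $\R^d$. For $0\le a\le r$, let $F_ax=(P_ax,x)$ and $F_{\bar a}y=(y,0)$, and give $Y_a=\R^{2d}$ the positive definite matrix $I\oplus(\mu I-P_a^\top P_a)$. The link energy is the positive definite form
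\[
\mu\|x\|^2-2y^\top P_ax+\|y\|^2.
\]
The harmonic equation expresses each agent state as a convex combination with one term for each incident link. The term is $P_ax_j$, with relative weight $1$, if the agent is the second endpoint. It is $P_a^\top x_j/\mu$, with relative weight $\mu$, if the agent is the first.

Suppose the answer to the question is no. Every product of $P_0,\dots,P_r$ is then stochastic or has the form $\chi P'P_0P''$, with $P',P''$ stochastic and $0\le\chi\le1$. Hence the norm $N(x)\triangleq\sup_P\|Px\|_1$, taken over all these products, lies between $\|x\|_1$ and $\|x\|_1/\theta$. It satisfies $N(P_ax)\le N(x)$ and
\[
N(P_a^\top x)\le d\theta^{-2}\|x\|_1\le\mu N(x).
\]
Thus $N$ at an agent is at most a positively weighted average of $N$ at its neighbors. In a component with a target, the maximum is therefore attained at a target. Other components have zero extension, so $\Lambda$ is bounded.

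Suppose the answer is yes, with witness $P$. Then the vectors $(P_0P)^kv$ are unbounded. Take a path of $n$ links that applies the factors of $(P_0P)^k$ in order, with a target at $v$ as its first vertex. Repeat link $l$ exactly $M^{n-l}$ times. As $M\to\infty$, the harmonic equations converge to the triangular system $x_l=P_{a_l}x_{l-1}$. Hence $\Lambda$ is unbounded.
\end{proof}

\section{Examples}

The examples in this section are exact and use no numerical simulation.

\begin{example}[Matrix weights]
Let there be one agent type, with $F_a=F_{\bar a}$ and $Q_a\triangleq F_a^\top F_a$. The library is diagonal exactly when the matrices $(\sum_bQ_b)^{-1}Q_a$ commute. If they commute, their joint eigenspaces serve as channels. If not, Lemma~\ref{lem:noncommuting} gives an amplifier, and $\Lambda$ is unbounded by the proof of Theorem~\ref{thm:main}. Every $\sigma_\alpha$ is the identity on its domain. By Theorem~\ref{thm:repair} and (F2), the library is therefore split exactly when the kernels of the $F_a$ are coordinate subspaces in a common basis.
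\end{example}

\begin{example}[Oblique sensors]
Add to Example~\ref{ex:uav} a link between aerial vehicles that measures relative position orthogonally to a fixed unit vector $v$, which is neither vertical nor horizontal. The forms $I$, $I-e_3e_3^\top$, and $I-vv^\top$ are not simultaneously diagonalizable, so all three failures in Theorem~\ref{thm:main} occur. The library is still split. Its aerial channels are the lines along $e_3$, $v$, and $e_3\times v$, and its surface channels are the horizontal projections of the last two. New sensor weights and local gains therefore remove all three failures. If a further viewing direction in the plane of $e_3$ and $v$ is added, three kernels are distinct coplanar lines. Then no weights or edge potentials give bounded overshoot.
\end{example}

\begin{example}[Three unstable agents]
In $\R^2$, let $F_1=[1\ \ 0]$, $F_2=[0\ \ 1]$, and $F_3=[1\ \ 1]$ at both ends of the respective links. Take $Z_1=\ker F_2$, $Z_2=\ker F_1$, and $Z_3=\ker F_3$. The six relations in \eqref{eq:lever} are then single links, and they form an amplifier with $T=\left[\begin{smallmatrix}2&1\\0&0\end{smallmatrix}\right]$. Identify $x'$ with $x$, and let $y$, $z$, and $x$ measure the links in the first, second, and third rows of \eqref{eq:lever}, respectively. Each diagonal block of $\HH_\nu$ has determinant $1$. Eliminating $y$ and $z$ gives $\det\HH_\nu=\det(I-T)=-1$. Thus three agents with one stationary target are unstable for every $k_1>0$, although the relative cohomology is trivial.
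\end{example}

\section{Conclusion}
For finite libraries with surjective linear restriction maps, diagonality was shown to be the exact condition under which sheaf Laplacian tracking inherits the size-independent, switching, and directed guarantees of graph Laplacian tracking. Split libraries are exactly those that can be brought to this condition by reweighting. Without surjectivity, no decidable criterion for bounded overshoot exists. These are worst-case statements over all networks, so a non-diagonal library may still perform well on a chosen family of topologies. The exact growth rate for an individual library, the static overshoot under a degree bound, and nonlinear restriction maps are not settled here.

\end{document}
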